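\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Hidden Jumps and the Leader's Value in a Partially Observed Mean-Variance Stackelberg Game with Announced Feedback}
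\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider a scalar linear Stackelberg differential game with Poisson jumps and mean-variance criteria, in which the leader announces a possibly non-linear feedback law of her noisy observation of the state. The follower observes only his own noise. The state is also driven by a square-integrable L\'evy process whose jumps are seen by neither player. We ask for which L\'evy measures $\nu$ the leader's value can be finite. If the negative jumps have an exponential moment, this happens exactly when $\int_{(1,r]}e^{cx}\nu(dx)\geqslant r$ for some $c>0$ and all large $r$. In that case the value is finite once the follower's control weight is large, and otherwise it is $-\infty$ for all weights. The condition limits the gaps between jump sizes, and a heavy tail does not imply it. The main step is a uniform bound on the likelihood ratio of a L\'evy-driven signal in white noise under upward changes of drift. Finally, we obtain the equilibrium from a stochastic Riccati equation when the jumps of both signs satisfy the condition and have an exponential moment, the follower's noise does not enter the state, and his control weight is large.

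\vspace{2mm}

\section{Introduction}

In a Stackelberg game the leader (she) commits first and the follower (he) responds. When the game is dynamic, it matters what she commits to. If she announces a control process, the follower treats it as fixed. If she announces a feedback law, he must take into account that his actions change what she observes, and therefore what she does.

The first formulation was developed for stochastic linear-quadratic games by Yong \cite{Yong02}, and under partial observation by Zheng and Shi \cite{ZS22}, among others. Lin and Shi \cite{LS26} added Poisson jumps and mean-variance criteria. In their model the jumps are bounded and each jump source enters one player's observation. They treat the leader's problem when the follower's observation does not contain the state. A different mean-variance game with asymmetric information is studied by Huang and Zhu \cite{HZ25}.

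In the second formulation even the finiteness of the leader's value is an issue. Bensoussan, Chen and Sethi \cite{BCS15} bound the slope of a memoryless feedback in order to keep the leader's Hamiltonian finite. Hern\'andez et al.\ \cite{HHHP24} allow dependence on the whole path of a fully observed state and reduce the game to a stochastic target problem. In their worked example, bounded control sets keep the value finite. L\"u, Ma and Wang \cite{LMW26} replace commitment by a time-consistent equilibrium among linear feedbacks.

Contract theory suggests what should decide the matter. Mirrlees \cite{Mirrlees99} observed that, when likelihood ratios are unbounded, rare and severe punishments provide incentives at almost no cost. Abreu, Milgrom and Pearce \cite{AMP91} related the cost of punishments that hurt all parties to the largest likelihood ratio. Sannikov and Skrzypacz \cite{SS10} compared publicly observed Brownian and Poisson signals in this respect. The game of \cite{LS26} has such a punishment built in, because the leader can raise the variance of the terminal state and both players pay for it. This leads to our question: \emph{which jumps, if any, prevent a leader who announces her feedback law from extracting unlimited effort?} To answer it we add to the model a L\'evy process whose jumps enter neither observation directly. Our results, for a scalar state and a follower who sees only his own noise, are as follows.

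(1) If the L\'evy measure satisfies condition \eqref{T} below, an upward change $v$ of the drift multiplies the probability of any set of observation paths by at most $e^{k_0|v|}$, where $|v|$ is the $L^2$ norm (Theorem \ref{thm:LR}). The L\'evy measure may be purely atomic. Consequently the leader's value is finite when the follower's control weight is large enough, with no bound imposed on her controls or their slopes.

(2) The condition is sharp. If it fails and the negative jumps have an exponential moment, there is no such likelihood bound, and the value is $-\infty$ for all weights, even against the least favourable nearly optimal response (Theorem \ref{thm:main}). This covers the model without hidden jumps. It also covers some hidden jumps with infinite third moment.

(3) Under Assumption \ref{ass2} and for a large control weight of the follower, there is a unique pair of equilibrium controls over all feedback laws with memory. It is given by a stochastic Riccati equation whose terminal value contains the score of the leader's observation (Theorem \ref{thm:eq}).

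The forcing idea in (2) is due to Mirrlees. The method in (3) is the first-order approach of contract theory \cite{Holmstrom79,Rogerson85}, combined with a Riccati equation of the kind introduced by Bismut \cite{Bismut76}. Two-sided bounds of the type in (1) are known as pure differential privacy. In infinite dimensions they fail for all elliptical noises \cite{RA19}, and Lin and Reimherr \cite{LR24} obtain them for noise with independent Laplace coordinates, whose likelihood ratio is explicit. Here the likelihood is an average over all jump configurations. We know of no earlier version of the bound in (1) or of the criterion \eqref{T}.

Section \ref{sec:form} sets up the game. Section \ref{sec:follower} describes the follower's responses, and Section \ref{sec:leader} gives the criterion and the equilibrium. Section \ref{sec:concl} lists what is left open. The results on L\'evy signals in white noise are proved in Appendix \ref{app}.

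\section{Problem formulation}\label{sec:form}

Fix $T>0$, and let $\cH=L^2(0,T)$, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For a process $u$ put $\|u\|^2=\E|u|^2$, and let $\|\cdot\|_r$ denote the norm of $L^r(\Omega)$. The letter $C$ without a subscript denotes a constant that may change from line to line.

The probability space carries five independent objects. These are two Brownian motions $W_1,W_2$, two Poisson random measures $N_i$ on $[0,T]\times E_i$ with finite intensities $dt\,\nu_i(de)$, $i=1,2$, and a Poisson random measure $N_0$ on $[0,T]\times(\R\setminus\{0\})$ with intensity $dt\,\nu(dx)$. A tilde denotes compensation, and $L(t)\coloneqq\int_0^t\int x\,\tilde N_0(ds,dx)$. The follower chooses $u_1$ and the leader chooses $u_2$. The state satisfies
\begin{equation}\label{state}
dX=[AX+u_1+u_2]dt+\sum_{i=1}^2C_idW_i+\sum_{i=1}^2\int_{E_i}D_i(t,e)\tilde N_i(dt,de)+dL,\qquad X(0)=x_0.
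\end{equation}
With $O_i(t)\coloneqq\int_0^t\int_{E_i}f_i(s,e)\tilde N_i(ds,de)$, the follower and the leader observe, respectively,
\begin{equation}\label{obs}
dY_1=h_1u_1dt+K_1dW_1+dO_1,\qquad dY_2=[HX+h_2u_2]dt+K_2dW_2+dO_2,
\end{equation}
where $Y_i(0)=0$. Player $i$ minimizes
\begin{equation}\label{cost}
J_i=\frac{R_i}{2}\|u_i\|^2+\E[X(T)]+\frac{\theta_i}{2}\Var[X(T)].
\end{equation}
We call $R_1,R_2,\theta_1,\theta_2$ the \emph{weights}. The following assumption is in force throughout.

\begin{assumption}\label{ass1}
The functions $D_i,f_i$ are deterministic, measurable and bounded, and all other coefficients are real constants. The weights are positive, $K_1K_2\neq0$, $\kappa\coloneqq H/K_2>0$, and $\int x^2\nu(dx)<\infty$.
\end{assumption}

\begin{remark}
For $\nu=0$ this is a scalar version of the system in \cite{LS26}, with $H_1=h_{12}=0$ in the notation used there. Non-zero control coefficients are reduced to $1$ by scaling, and the sign of $\kappa$ can be changed with that of $W_2$. Unlike \cite{LS26}, we do not assume nested observation filtrations, and we use a different solution concept.
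\end{remark}

After subtracting his own control, the follower knows the augmented filtration $\{\cG_t\}$ of $(W_1,O_1)$. Let $\cU$ be the set of $\{\cG_t\}$-predictable processes $u$ with $\|u\|<\infty$.

The leader can also remove the effect of her own control, as in the purified-output parametrization of \cite{BBN06}. Put $A_0\coloneqq A-\kappa C_2$ and $\Lambda\coloneqq C_1W_1+\sum_{i=1}^2\int_0^\cdot\int_{E_i}D_i\,d\tilde N_i$, and define
\begin{equation}\label{pure}
\left\{\begin{aligned}
d\xi&=[A_0\xi+u_1]dt+d\Lambda+dL,&\xi(0)&=0,\\
d\eta&=\kappa\xi\,dt+dW_2,&\eta(0)&=0,\\
d\chi&=[A\chi+u_2]dt+C_2d\eta,&\chi(0)&=x_0.
\end{aligned}\right.
\end{equation}
Then $X=\xi+\chi$ and $dY_2=[H\chi+h_2u_2]dt+K_2d\eta+dO_2$. The jumps of $Y_2$ determine $O_2$. Hence a leader who remembers $u_2$ can pass causally from $Y_2$ to $(\eta,O_2)$ and back, by equations that do not contain $u_1$.

A \emph{feedback law} is therefore defined as a predictable functional $\gamma$ on the path space of $(\eta,O_2)$, and it produces the control $u_2=\gamma(\eta,O_2)$. There is no circularity, since $\eta$ does not depend on $u_2$. Let $\cU(\gamma)$ be the set of $u\in\cU$ such that $u_1=u$ gives $\|u_2\|<\infty$, and write $J_i(u,\gamma)$ for the costs.

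A best response to an arbitrary law need not exist. We therefore put
\[
\cR(\gamma)\coloneqq\big\{u\in\cU(\gamma)\ \big|\ J_1(u,\gamma)\leqslant J_1(u',\gamma)+1\text{ for all }u'\in\cU(\gamma)\big\}
\]
and define the leader's optimistic and pessimistic values
\[
\underline V\coloneqq\inf_\gamma\inf_{u\in\cR(\gamma)}J_2(u,\gamma),\qquad
\overline V\coloneqq\inf_\gamma\sup_{u\in\cR(\gamma)}J_2(u,\gamma),
\]
where $\gamma$ ranges over the laws with $\cR(\gamma)\neq\emptyset$. Any smaller positive tolerance, with any rule for selecting a response, gives a value in $[\underline V,\overline V]$. A pair $(u,\gamma)$ is a \emph{Stackelberg equilibrium} if $u$ is an exact best response to $\gamma$ and the pair minimizes $J_2$ among all pairs with this property.

Our criterion is the following condition on the positive hidden jumps:
\begin{equation}\label{T}
\text{there is $c>0$ such that}\quad\int_{(1,r]}e^{cx}\nu(dx)\geqslant r\quad\text{for all large }r.\tag{T}
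\end{equation}
We prove its necessity under the side condition
\begin{equation}\label{Econd}
\int_{(-\infty,-1)}e^{\alpha|x|}\nu(dx)<\infty\text{ for some }\alpha>0,\quad\text{or}\quad\int_{(1,\infty)}e^{\beta x}\nu(dx)<\infty\text{ for all }\beta>0.\tag{E}
\end{equation}

Finally, set
\[
b(t)\coloneqq e^{A(T-t)},\quad b_0(t)\coloneqq e^{A_0(T-t)},\quad g_s(t)\coloneqq\kappa e^{A_0(t-s)}\one_{[s,T]}(t),\quad \cK v\coloneqq\int_0^Tv(s)g_s\,ds.
\]
A jump of size $x$ at time $s$ adds $xg_s$ to the signal $\kappa\xi$, and a change $v$ of $u_1$ adds $\cK v$. By \eqref{state},
\begin{equation}\label{XT}
X(T)=e^{AT}x_0+\ip{b}{u_1}+\zeta+G,\qquad \zeta\coloneqq\int_0^Tb\,d(C_2W_2+\Lambda+L),\quad G\coloneqq\ip{b}{u_2}.
\end{equation}
Thus the leader wants $\E\ip{b}{u_1}$ to be as negative as possible.

\section{The follower's problem}\label{sec:follower}

\subsection{A bound on the response}

Let $\QQ_u$ be the law of $(\eta,O_2)$ when $u_1=u$. The next theorem is proved in Appendix \ref{appLR}.

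\begin{theorem}\label{thm:LR}
Let \eqref{T} hold. Then there is a constant $k_0\geqslant0$ such that
\begin{equation}\label{LR}
\QQ_{u+v}\leqslant e^{k_0|v|}\,\QQ_u\qquad\text{for all }u\in\cU\text{ and all }v\in\cH\text{ with }v\geqslant0.
\end{equation}
\end{theorem}

This bound makes effort costly to obtain.

\begin{lemma}\label{lem:bound}
Let \eqref{LR} hold, and put $k_1\coloneqq2|b|e^{k_0|b|/2}$. For every law $\gamma$ and every $u\in\cR(\gamma)$,
\[
-R_1\E\ip{b}{u}\leqslant1+\Big(1+\frac{R_1}{2}\Big)|b|^2+k_1\|u_2\|+\theta_1k_1^2\|u_2\|^2+\frac{\theta_1}{2}\Var[X(T)].
\]
\end{lemma}

\begin{proof}
Mark by a prime the quantities produced by $u+b$. By \eqref{LR}, $\|u_2'\|^2\leqslant e^{k_0|b|}\|u_2\|^2$. Hence $u+b\in\cU(\gamma)$ and $\|G'-G\|_2\leqslant k_1\|u_2\|$. Since $X'(T)=X(T)+|b|^2+G'-G$,
\[
\E[X'(T)]\leqslant\E[X(T)]+|b|^2+k_1\|u_2\|,\qquad\Var[X'(T)]\leqslant2\Var[X(T)]+2k_1^2\|u_2\|^2.
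\]
Insert these bounds into $J_1(u,\gamma)\leqslant J_1(u+b,\gamma)+1$.
\end{proof}

\subsection{The response to an exponential threat}\label{sec:threat}

In this subsection \eqref{Econd} holds and \eqref{T} fails. Let $\tau\coloneqq T/3$, and for $i=1,2$ put
\begin{equation}\label{psi}
\psi_i(s)\coloneqq\int_0^{i\tau}g_s(t)dt,\qquad\ell_i\coloneqq\int_0^T\psi_i\,dL,\qquad z_i^0\coloneqq\int_0^T\psi_i\,d\Lambda+W_2(i\tau).
\end{equation}
Then $\eta(i\tau)=\ip{\psi_i}{u_1}+z_i^0+\ell_i$, and $z_i^0$ has exponential moments of all orders. The function $\psi_1$ is positive on $[0,\tau)$ and zero afterwards.

Fix $\beta>0$. Lemma \ref{lem:exp} provides bounded Borel functions $\pi_n:\R^2\to[0,\infty)$, a number $\alpha'>0$, and sequences $r_n\to\infty$ and $\epsilon_n\to0$ such that, for all $z\in\R^2$,
\begin{equation}\label{approx}
(1-\epsilon_n)e^{\beta z_1}\one_{\{z_1\vee z_2\leqslant r_n/2\}}\leqslant\E[\pi_n(z+\ell)]\leqslant e^{\beta z_1}+\epsilon_ne^{-\alpha'z_2}.
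\end{equation}
For $M>0$ define a target control and a penalty by
\[
\bar u\coloneqq-\frac{M}{R_1}\psi_1,\qquad\Pi_n\coloneqq\frac{2M}{\theta_1\beta}\,e^{-\beta\ip{\psi_1}{\bar u}}\,\pi_n\big(\eta(\tau),\eta(2\tau)\big).
\]
The leader turns $\Pi_n$ into variance by means of an almost fair sign. Choose a step function $\phi$ supported in $[0,2\tau]$, with $|\phi|=1$, orthogonal to $\one_{[0,\tau]}$, $\one_{[0,2\tau]}$ and $b$. For a number $\omega_n>0$, let $\gamma_n$ be the law
\[
u_2(t)=\varsigma_n\sqrt{\Pi_n}\,\frac{\one_{(2\tau,T]}(t)}{\int_{2\tau}^Tb(s)ds},\qquad\varsigma_n\coloneqq\sgn\sin\Big(\omega_n\int_0^T\phi\,d\eta\Big).
\]
It is bounded, so $\cU(\gamma_n)=\cU$ and $\cR(\gamma_n)\neq\emptyset$. It gives $G=\varsigma_n\sqrt{\Pi_n}$.

Let $\mathcal A$ be the $\sigma$-field generated by $W_1,N_0,N_1,N_2$ and by $W_2(\tau)$, $W_2(2\tau)$, $\int b\,dW_2$. Both $\Pi_n$ and $X(T)-G$ are $\mathcal A$-measurable. Given $\mathcal A$, the variable $\int\phi\,d\eta$ is normal with variance $1$, and shifting it by $\pi/\omega_n$ reverses $\varsigma_n$. Hence $|\E[\varsigma_n|\mathcal A]|\leqslant C/\omega_n$. As $\Pi_n$ is bounded, we can fix $\omega_n$ so large that
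\begin{equation}\label{coin}
\big|J_i(u,\gamma_n)-J_i(u,0)-d_i\E[\Pi_n]\big|\leqslant\frac{1+\|u\|}{n},\qquad u\in\cU,\ i=1,2,
\end{equation}
where $d_1=\theta_1/2$ and $d_2=\theta_2/2+\frac12R_2\tau\big(\int_{2\tau}^Tb\big)^{-2}$.

\begin{lemma}\label{lem:threat}
There is a constant $c_\beta$, independent of $M$, such that
\[
\limsup_{n\to\infty}\sup_{u\in\cR(\gamma_n)}\Big\{J_1(u-\bar u,0)+\frac{\theta_1}{4}\E[\Pi_n]\Big\}\leqslant\frac{2M}{\beta}+c_\beta.
\]
\end{lemma}

\begin{proof}
Write $u=\bar u+v$, $U\coloneqq\ip{\psi_1}{v}$ and $\mathcal P_n(v)\coloneqq\theta_1\E[\Pi_n]/(2M)$. Since $\bar u$ is deterministic, $J_1(u,0)$ equals $J_1(v,0)-M\E[U]$ plus a constant independent of $v$. Up to this constant and the error in \eqref{coin}, the follower's cost is
\[
\mathcal F_n(v)\coloneqq J_1(v,0)+M\big(\mathcal P_n(v)-\E[U]\big).
\]
The variables $z_i\coloneqq z_i^0+\ip{\psi_i}{u}$ are jointly independent of $\ell$. So \eqref{approx} gives
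\begin{equation}\label{Pn}
\mathcal P_n(v)\geqslant\frac{1-\epsilon_n}{\beta}\,\E\big[e^{\beta(z_1^0+U)};\,z_1\vee z_2\leqslant r_n/2\big],
\end{equation}
and also $\limsup_n\mathcal P_n(v)\leqslant\beta^{-1}\E[e^{\beta(z_1^0+U)}]$ when $v$ is bounded. Note that $U$ is $\cG_{\tau-}$-measurable. Put
\[
q\coloneqq\beta^{-1}\log\E\big[e^{\beta z_1^0}\big|\cG_{\tau-}\big],\qquad\varrho\coloneqq e^{\beta(z_1^0-q)}.
\]
Then $\E[\varrho|\cG_{\tau-}]=1$. Since $e^{\pm\beta q}\leqslant\E[e^{\pm\beta z_1^0}|\cG_{\tau-}]$, both $q$ and $\varrho$ have moments of all orders.

We first construct a comparison control. The quantity $\E[\beta^{-1}e^{\beta(U+q)}-U]$ equals $\E[q]+1/\beta$ at $U=-q$. Truncate $-q$ at a high level, and then take its conditional expectation given $\cG_s$ with $s<\tau$ close to $\tau$. By dominated convergence, this gives a bounded $\cG_s$-measurable $U_0$ for which the quantity is at most $\E[q]+2/\beta$. The control $v_0\coloneqq U_0\one_{(s,\tau]}/\int_s^\tau\psi_1$ is bounded, does not depend on $M$, and satisfies $\ip{\psi_1}{v_0}=U_0$. Therefore
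\begin{equation}\label{test}
\limsup_n\mathcal F_n(v_0)\leqslant J_1(v_0,0)+M\E[q]+2M/\beta.
\end{equation}

Now take any sequence $\bar u+v_n\in\cR(\gamma_n)$, and put $U_n\coloneqq\ip{\psi_1}{v_n}$. We have $\mathcal P_n\geqslant0$ and $J_1(v,0)\geqslant\frac{R_1}{4}\|v\|^2-C$. Thus \eqref{coin} and \eqref{test} show that $\|v_n\|$ is bounded, and that
\begin{equation}\label{near}
\limsup_n\mathcal F_n(v_n)\leqslant J_1(v_0,0)+1+M\E[q]+2M/\beta.
\end{equation}
In particular, the event in \eqref{Pn}, formed with $v_n$, has probability tending to $1$. From $e^x\geqslant ex$ we get $e^{\beta(z_1^0+U_n)}\geqslant e\beta\varrho(U_n+q)$. The variables $\varrho(U_n+q)$ are bounded in $L^{4/3}$, so \eqref{Pn} yields
\[
e^{-1}\mathcal P_n(v_n)\geqslant\E[\varrho(U_n+q)]-o(1)=\E[U_n]+\E[q]-o(1).
\]
Together with \eqref{near}, this gives
\[
\limsup_n\big\{J_1(v_n,0)+(1-e^{-1})M\mathcal P_n(v_n)\big\}\leqslant J_1(v_0,0)+1+2M/\beta.
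\]
Since $1-e^{-1}>1/2$, the lemma follows.
\end{proof}

\subsection{The first-order condition}

This subsection and Section \ref{sec:eq} use a further assumption. Its conditions on $\nu$ hold, for instance, for two-sided exponential jumps and for variance gamma processes.

\begin{assumption}\label{ass2}
\begin{enumerate}[\bfseries (1)]
\item $C_1=0$ and $D_1=0$.
\item Both $\nu$ and its image under $x\mapsto-x$ satisfy \eqref{T}.
\item $\int_{\{|x|>1\}}e^{\alpha|x|}\nu(dx)<\infty$ for some $\alpha>0$.
\end{enumerate}
\end{assumption}

By (1), $\cG_T$ is independent of all the noises in \eqref{pure} and of $O_2$. Conditioning on $\cG_T$ and decomposing the variance gives
\begin{equation}\label{derandom}
J_i(u,\gamma)\geqslant\int J_i(u(\omega),\gamma)\,\PP(d\omega),\qquad u\in\cU(\gamma),\ i=1,2,
\end{equation}
where each path $u(\omega)$ is used as a deterministic control. So almost every path of a best response is itself a best response. Also, a unique minimizer of $J_1(\cdot,\gamma)$ among deterministic controls is the unique best response.

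Let $\eta^0$ be the process $\eta$ for $u_1=0$, and let $\{\cY_t\}$ be the usual augmentation of the filtration of $(\eta^0,O_2)$. For deterministic $u_1$ we have $\eta=\eta^0+\int_0^\cdot\cK u_1\,dt$, so $u_2$ is $\{\cY_t\}$-predictable. For $v\in\cH$ put
\[
\Gamma_v\coloneqq\int_0^T\cK v\,dW_2,\qquad\cE_v\coloneqq\exp\big(\Gamma_v-\tfrac12|\cK v|^2\big).
\]
By the Cameron--Martin theorem, $\E[\cE_v|\cY_T]$ is the density of $\QQ_v$ with respect to $\QQ_0$. Apply Theorem \ref{thm:LR} to $\eta$ and to $-\eta$, and split $v$ into its positive and negative parts. With a larger $k_0$, we obtain
\begin{equation}\label{twosided}
e^{-k_0|v|}\leqslant\E[\cE_v|\cY_T]\leqslant e^{k_0|v|},\qquad\big|\E[\Gamma_v|\cY_T]\big|\leqslant k_0|v|,\qquad v\in\cH.
\end{equation}
The last bound follows from the first two, because $(\cE_{rv}-1)/r\to\Gamma_v$ in $L^1$ as $r\downarrow0$.

\begin{lemma}\label{lem:foc}
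Let Assumption \ref{ass2} hold. Let $u\in\cU(\gamma)$ be deterministic, and put $\bar X\coloneqq X(T)-\E[X(T)]$. There is $\Delta\in\cH$ such that
\begin{equation}\label{Delta}
\ip{\Delta}{v}=\ip{b_0}{v}+\E\Big[\Gamma_v\Big(\bar X+\frac{\theta_1}{2}\bar X^2\Big)\Big],\qquad v\in\cH.
\end{equation}
\begin{enumerate}[(i)]
\item If $u$ is a best response to $\gamma$, then $R_1u=-\Delta$.
\item For every $c>0$ there is a number $R(c)$, independent of $R_1$, $u$ and $\gamma$, with the following property. If $R_1>R(c)$, $R_1u=-\Delta$, $\|u_2\|\leqslant c$, and $\|G\|_r\leqslant cr^2$ for all $r\geqslant2$, then $u$ is the unique best response to $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{twosided}, all deterministic controls belong to $\cU(\gamma)$. In \eqref{pure}, $\chi(T)$ is a fixed functional of $(\eta,O_2)$. Hence the terminal state produced by $u+v$ has the same law as $X(T)+\ip{b_0}{v}$ has under $\cE_v\cdot\PP$. Therefore
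\begin{equation}\label{exact}
\begin{aligned}
J_1(u+v,\gamma)-J_1(u,\gamma)={}&\frac{R_1}{2}|v|^2+\ip{R_1u+b_0}{v}+\E[\cE_v\bar X]\\
&+\frac{\theta_1}{2}\Big\{\E[\cE_v\bar X^2]-\big(\E[\cE_v\bar X]\big)^2-\E[\bar X^2]\Big\}.
\end{aligned}
\end{equation}
Let $0<|v|\leqslant1$ and $\hat v\coloneqq2v/|v|$. Taylor's formula gives
\[
|v|\,|\Gamma_v|+|\cE_v-1-\Gamma_v|\leqslant C|v|^2(\cE_{\hat v}+\cE_{-\hat v}).
\]
We have $\bar X=\zeta+G-\E[G]$, where $G$ is $\cY_T$-measurable. Passing to $\cE_w\cdot\PP$ only shifts the law of $\zeta$ by $C_2\ip{b}{\cK w}$. So \eqref{twosided} gives $\E[\cE_{\pm\hat v}(1+\bar X^2)]\leqslant C(1+\|u_2\|^2)$. It follows that $\Delta$ exists and that $|\Delta|\leqslant C(1+\|u_2\|^2)$. Moreover $(\E[\cE_v\bar X])^2\leqslant\E[(\cE_v-1)^2]\,\E[\bar X^2]$. Hence, for $|v|\leqslant1$,
\begin{equation}\label{taylor}
\Big|J_1(u+v,\gamma)-J_1(u,\gamma)-\frac{R_1}{2}|v|^2-\ip{R_1u+\Delta}{v}\Big|\leqslant C(1+\|u_2\|^2)|v|^2,
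\end{equation}
with $C$ independent of $R_1$, $u$ and $\gamma$. This proves (i).

For (ii), let $|v|>1$ and $r\coloneqq2|v|$. By Jensen's inequality and \eqref{twosided},
\[
\E[\cE_v|G|]\leqslant\big(\E[\cE_v|G|^r]\big)^{1/r}\leqslant e^{k_0/2}\|G\|_r\leqslant4c\,e^{k_0/2}|v|^2.
\]
Thus $\E[\cE_v\bar X]\geqslant-C|v|^2$, where $C$ now depends on $c$. The expression in braces in \eqref{exact} is at least $-\E[\bar X^2]\geqslant-C$, and $|R_1u|=|\Delta|\leqslant C$. So the right side of \eqref{exact} is at least $(R_1/2-C)|v|^2$. By \eqref{taylor} the same bound holds for $|v|\leqslant1$. Take $R(c)=2C$ and use \eqref{derandom}.
\end{proof}

\section{The leader's problem}\label{sec:leader}

\subsection{Finiteness of the value}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass1} hold, and consider the following statements.
\begin{enumerate}[(a)]
\item The measure $\nu$ satisfies \eqref{T}.
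\item The likelihood bound \eqref{LR} holds for some $k_0$.
\item There is $c_0>0$, independent of the weights, such that $\underline V>-\infty$ whenever $\theta_1/R_1\leqslant c_0\min(\theta_2,R_2)$.
\item $\overline V>-\infty$ for at least one choice of the weights.
\end{enumerate}
Then $(a)\Rightarrow(b)\Rightarrow(c)\Rightarrow(d)$. If \eqref{Econd} holds, the four statements are equivalent.
\end{theorem}

\begin{proof}
The implication $(a)\Rightarrow(b)$ is Theorem \ref{thm:LR}. Assume $(b)$. By \eqref{XT} and Lemma \ref{lem:bound}, every $u\in\cR(\gamma)$ satisfies
\[
J_2(u,\gamma)\geqslant\frac12\Big(\theta_2-\frac{\theta_1}{R_1}\Big)\Var[X(T)]+\Big(\frac{R_2}{2}-\frac{\theta_1k_1^2}{R_1}\Big)\|u_2\|^2-C(1+\|u_2\|),
\]
with $C$ independent of $u$ and $\gamma$. This gives $(c)$ with $c_0=\min(1,1/(4k_1^2))$. Since $\underline V\leqslant\overline V$, statement $(c)$ implies $(d)$.

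Finally, suppose that \eqref{Econd} holds and \eqref{T} fails. Fix arbitrary weights, and use the laws $\gamma_n$ of Section \ref{sec:threat}. For the pair $(v,0)$ we have
\[
J_1(v,0)\geqslant\frac{R_1}{4}\|v\|^2+\frac{\theta_1}{2}\Var[X(T)]-C,\qquad J_2(v,0)\leqslant\|v\|^2+\frac{\theta_2}{2}\Var[X(T)]+C.
\]
So there is a constant $c_*>0$, independent of $\beta$ and $M$, such that
\[
J_2(v,0)+d_2x\leqslant c_*\Big(J_1(v,0)+\frac{\theta_1}{4}x\Big)+C\qquad\text{for all }v\in\cU,\ x\geqslant0.
\]
Also $J_2(u,0)=J_2(u-\bar u,0)-M\ip{b}{\psi_1}/R_1$. By Lemma \ref{lem:threat}, the sets $\cR(\gamma_n)$ are uniformly bounded for large $n$, so the error in \eqref{coin} tends to zero on them. Letting $n\to\infty$ and using that lemma again, we get
\[
\overline V\leqslant-M\Big(\frac{\ip{b}{\psi_1}}{R_1}-\frac{2c_*}{\beta}\Big)+c_*c_\beta+C.
\]
Since $\ip{b}{\psi_1}>0$, we can choose $\beta$ so that the bracket is positive. Then $M\to\infty$ gives $\overline V=-\infty$, and $(d)$ fails.
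\end{proof}

\begin{remark}
(i) If the positive hidden jumps have all exponential moments, then \eqref{Econd} holds and \eqref{T} fails. The value is then $-\infty$ for all weights. This includes $\nu=0$, bounded jumps and Gaussian jumps.

(ii) Condition \eqref{T} holds if $\nu$ has a density that is at least $e^{-cx}$ for some $c$ and all large $x$. This includes exponential, gamma, lognormal and square-integrable Pareto jump sizes.

(iii) Let $\nu=\sum_jw_j\delta_{x_j}$, with integers $5=x_1<x_2<\cdots$ and $w_j\geqslant e^{-x_j}$. For $x_j\leqslant r<x_{j+1}$, the integral in \eqref{T} lies between $e^{(c-1)x_j}$ and $\nu(\R)e^{cx_j}$. So the value is finite for some weights if and only if
\[
\sup_j\frac{\log x_{j+1}}{x_j}<\infty.
\]
This holds for $x_{j+1}=2^{x_j}$ and $w_j=e^{-x_j}$, where $L$ has an exponential moment. It fails for $x_{j+1}=x_j!$ and $w_j=x_j^{-3}$, where $L$ has no third moment.
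\end{remark}

\subsection{The equilibrium}\label{sec:eq}

Let Assumption \ref{ass2} hold, and put $\rho(t)\coloneqq b(t)^2/R_2$ and
\[
\Theta\coloneqq\theta_2-\frac{\theta_1}{R_1}\E[\Gamma_b|\cY_T],\qquad
\Psi\coloneqq\E\Big[\Big(\theta_2-\frac{\theta_1}{R_1}\Gamma_b\Big)\zeta-\frac{\Gamma_b}{R_1}\,\Big|\,\cY_T\Big].
\]
We assume $R_1\geqslant\max(1,\theta_1k_0|b|/\theta_2)$. Then $0\leqslant\Theta\leqslant2\theta_2$ by \eqref{twosided}. Consider the system
\begin{equation}\label{riccati}
\left\{\begin{aligned}
dP&=\rho P^2dt+d\mathcal M_1,&P(T)&=\Theta,\\
dp&=\rho Pp\,dt+d\mathcal M_2,&p(T)&=\Psi+\mu,\qquad\E[p(0)]=0,\\
dy&=-\rho(Py+p)dt,&y(0)&=0.
\end{aligned}\right.
\end{equation}
Here $\mu$ is an unknown constant, $\mathcal M_1,\mathcal M_2$ are $\{\cY_t\}$-martingales, and we require that $P$ be bounded and non-negative and that $\sup_t|p(t)|\in L^2$.

\begin{lemma}\label{lem:ric}
System \eqref{riccati} has a unique $\{\cY_t\}$-adapted solution, and $Py+p$ is a martingale with mean zero. Moreover $\|p(t)\|_r+\|y(t)\|_r\leqslant Cr^2$ for all $t$ and all $r\geqslant2$, with $C$ independent of $R_1$.
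\end{lemma}

\begin{proof}
The first equation is equivalent to
\[
P(t)=\E\Big[\Theta\exp\Big(-\int_t^T\rho P\,ds\Big)\Big|\cY_t\Big].
\]
For non-negative $P$ the right side takes values in $[0,2\theta_2]$. Its values at two such processes $P,P'$ differ by at most $2\theta_2\int_t^T\rho(s)\|P(s)-P'(s)\|_\infty ds$. Picard iteration and Gronwall's lemma give existence and uniqueness. With $\mathcal D(t)\coloneqq\exp(-\int_0^t\rho P\,ds)$, the second line is equivalent to
\[
\mathcal D(t)p(t)=\E[\mathcal D(T)(\Psi+\mu)|\cY_t],\qquad\mu=-\frac{\E[\mathcal D(T)\Psi]}{\E[\mathcal D(T)]}.
\]
Both $\zeta$ and $\Gamma_b$ have an exponential moment, so their $L^r$ norms are at most $Cr$, and $\|\Psi\|_r\leqslant Cr^2$. The moment bounds now follow from $|\mu|\leqslant C$, from $|p(t)|\leqslant\E[\,|\Psi+\mu|\,|\,\cY_t]$, and from $|y(t)|\leqslant\int_0^t\rho|p|\,ds$. Finally $d(Py+p)=y\,d\mathcal M_1+d\mathcal M_2$ and $\sup_t|Py+p|\in L^2$. So $Py+p$ is a martingale with mean $\E[p(0)]=0$.
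\end{proof}

With $\bar X^*\coloneqq\zeta+y(T)$, define
\begin{equation}\label{eqcontrols}
\left\{\begin{aligned}
u_1^*(t)&\coloneqq-\frac{1}{R_1}\Big\{b_0(t)+\E\Big[\Big(\bar X^*+\frac{\theta_1}{2}(\bar X^*)^2\Big)\int_t^Tg_t(s)dW_2(s)\Big]\Big\},\\
u_2^*(t)&\coloneqq-\frac{b(t)}{R_2}\big\{1+P(t)y(t)+p(t)\big\}.
\end{aligned}\right.
\end{equation}
Choose a predictable functional $F$ with $u_2^*=F(\eta^0,O_2)$, $dt\otimes d\PP$-a.e., and put
\[
\gamma^*(\eta,O_2)\coloneqq F\Big(\eta-\int_0^\cdot\cK u_1^*\,dt,\ O_2\Big).
\]

\begin{theorem}\label{thm:eq}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and fix all data except $R_1$. For all sufficiently large $R_1$, the pair $(u_1^*,\gamma^*)$ is a Stackelberg equilibrium, and $u_1^*$ is the unique best response to $\gamma^*$. Every Stackelberg equilibrium produces the controls \eqref{eqcontrols}.
\end{theorem}

\begin{proof}
Let $u$ be a deterministic best response to some law $\gamma$, and put $w\coloneqq u_2-\E[u_2]$. Then $\bar X=\zeta+\ip{b}{w}$. By Lemma \ref{lem:foc}(i), $\ip{b}{u}=-\ip{\Delta}{b}/R_1$. Substitute this into $J_2$, use \eqref{Delta}, and condition on $\cY_T$. The result is $J_2(u,\gamma)=\mathcal J(u_2)+\text{const}$, where the constant depends on neither $u$ nor $\gamma$, and
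\[
\mathcal J(u_2)\coloneqq\frac{R_2}{2}\|u_2\|^2+\E\ip{b}{u_2}+\E\Big[\frac12\Theta\ip{b}{w}^2+\Psi\ip{b}{w}\Big].
\]
Since $\Theta\geqslant0$, the functional $\mathcal J$ is strictly convex on the square-integrable $\{\cY_t\}$-predictable processes.

By Lemma \ref{lem:ric}, $\E[u_2^*]=-b/R_2$, so $\ip{b}{w}=y(T)$ when $u_2=u_2^*$. The variable $\Theta y(T)+\Psi+\mu$ is the terminal value of the centred martingale $Py+p$. Hence the derivative of $\mathcal J$ at $u_2^*$ in a direction $v$ is
\[
\E\ip{R_2u_2^*+b}{v}+\E\big[(\Theta y(T)+\Psi)\ip{b}{v-\E[v]}\big]=\E\ip{R_2u_2^*+b(1+Py+p)}{v}=0.
\]
Thus $u_2^*$ is the unique minimizer of $\mathcal J$. By \eqref{derandom}, the number $\mathcal J(u_2^*)+\text{const}$ is a lower bound for $J_2(u,\gamma)$ whenever $u$ is a best response to $\gamma$, deterministic or not.

The pair $(u_1^*,\gamma^*)$ produces $u_2^*$ and $\bar X=\bar X^*$, and it satisfies $R_1u_1^*=-\Delta$ by construction. Lemma \ref{lem:ric} gives the bounds required in Lemma \ref{lem:foc}(ii), with $c$ independent of $R_1$. So for large $R_1$ the control $u_1^*$ is the unique best response to $\gamma^*$, and the lower bound is attained.

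If $(u,\gamma)$ is any equilibrium, then by \eqref{derandom} almost every path $u(\omega)$ is a best response that attains the lower bound. It therefore produces $u_2^*$, and it equals $u_1^*$ by Lemma \ref{lem:foc}(i).
\end{proof}

\begin{remark}
The terminal value $\Theta$ is not deterministic, because $\E[\Gamma_b]=0$ while $\E[\Gamma_b\,\eta^0(T)]=\int_0^T\cK b\,dt>0$. The leader acts as if she were less averse to variance on those observation paths that suggest too little effort.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

In the game considered here, and under \eqref{Econd}, the leader's value is finite for some weights exactly when the hidden jumps satisfy \eqref{T}. Several questions remain. We have not determined the criterion when \eqref{Econd} fails, where large jumps of opposite signs can combine to imitate a smaller jump. Our conditions on the weights are sufficient, and we have not located a critical value. We have also not treated vector states, or a follower who observes the state or the leader's control.

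\appendix

\section{Appendix: L\'evy signals in white noise}\label{app}

\subsection{The likelihood bound}\label{appLR}

In this subsection \eqref{T} holds. We shall show that the conditional expected number of jumps in one fixed range of sizes is bounded, uniformly in the observation. The reason is that many jumps which are close in time can be exchanged for one larger jump, with little change in the signal. We first select the sizes used in these exchanges.

\begin{lemma}\label{lem:scales}
There are $c_1>0$, integers $4\leqslant n_1<n_2<\cdots$, and intervals $F_j=(a_j,a_j+1/n_{j+1}]\subset(n_j,n_j+1]$ such that
\[
n_j^3\leqslant n_{j+1}\leqslant e^{c_1n_j},\qquad\nu(F_j)\geqslant e^{-c_1n_j}.
\]
\end{lemma}

\begin{proof}
Let $c$ be as in \eqref{T} and $c'\coloneqq c+1$. Call an integer $n\geqslant1$ good if $\nu((n,n+1])\geqslant e^{-c'n}$. The other unit intervals contribute at most $e^c$ in total to the integral in \eqref{T}. So there are infinitely many good integers. If $n<n'$ are consecutive good integers and $n$ is large, then \eqref{T} with $r=n'$ gives
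\[
n'\leqslant e^c+\nu((1,\infty))e^{c(n+1)}\leqslant e^{c'n}.
\]
Start from a large good integer $l_1$, and let $l_{i+1}$ be the largest good integer not exceeding $e^{c'l_i}$. This sequence is strictly increasing, and so $l_{i+2}>e^{c'l_i}>l_i^9$. Delete every $l_i$ with $l_{i+1}<l_i^3$. Two consecutive terms are never both deleted. Hence the remaining terms $n_j$ satisfy $n_j^3\leqslant n_{j+1}\leqslant e^{3c'n_j}$. Cut $(n_j,n_j+1]$ into $n_{j+1}$ equal intervals, let $F_j$ be one of largest mass, and take $c_1=4c'$.
\end{proof}

Let $S\in\cH$ be the sum of $xg_s$ over the finitely many atoms $(s,x)$ of $N_0$ with $x\in\bigcup_jF_j$. We use only the following properties of $g$:
\begin{equation}\label{g}
g_s\geqslant0,\qquad|g_s|\leqslant C,\qquad|g_s-g_t|^2\leqslant C|s-t|.
\end{equation}
For $h\in\cH$ define
\[
\Phi(h)\coloneqq\E\big[e^{-|h-S|^2/2}\big],\qquad\E_h[Z]\coloneqq\frac{\E\big[Ze^{-|h-S|^2/2}\big]}{\Phi(h)}.
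\]
Expanding the square gives
\begin{equation}\label{ratio}
\frac{\Phi(h-f)}{\Phi(h)}=\E_h\big[e^{\ip{f}{h-S}-|f|^2/2}\big],\qquad f\in\cH.
\end{equation}
Next, let $\mathbf f$ be a random element of $\cH$ with finitely many values, defined on an auxiliary space with expectation $\mathbf E$. For $a\in\cH$ we have $\mathbf E|a-\mathbf f|^2=|a-\mathbf E\mathbf f|^2+\mathbf E|\mathbf f-\mathbf E\mathbf f|^2$. So Jensen's inequality gives
\begin{equation}\label{jensen}
\Phi(h-\mathbf E\mathbf f)\leqslant\exp\big(\tfrac12\mathbf E|\mathbf f-\mathbf E\mathbf f|^2\big)\,\mathbf E[\Phi(h-\mathbf f)].
\end{equation}

Let $\mathcal I_j$ be the partition of $[0,T]$ into equal intervals whose number is the power of two in $[n_{j+1}^2,2n_{j+1}^2)$. These partitions are nested. For $I\in\mathcal I_j$, let $\varpi_{j,I}$ be the measure $ds\,\nu(dx)$ on $I\times F_j$, normalized to have mass one. Fix $\bar h\in\cH$ and put
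\begin{equation}\label{mj}
m_j\coloneqq1\vee\sup_{h\leqslant\bar h}\ \max_{I\in\mathcal I_j}\int\frac{\Phi(h-xg_s)}{\Phi(h)}\,\varpi_{j,I}(ds,dx),
\end{equation}
where $h\leqslant\bar h$ is meant almost everywhere.

\begin{lemma}\label{lem:key}
The number $m_1$ is bounded by a constant that does not depend on $\bar h$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $j$ and $\bar h$.

\emph{Step 1: a bound depending on $\bar h$.} If $h\leqslant\bar h$, then $\ip{g_s}{h-S}\leqslant\ip{g_s}{\bar h}$, because $g_s$ and $S$ are non-negative. So \eqref{ratio} gives $m_j\leqslant e^{|\bar h|^2/2}$. In particular
\begin{equation}\label{lambda}
\lambda_j\coloneqq a_j^{-1}\log m_j\longrightarrow0\qquad\text{as }j\to\infty.
\end{equation}

\emph{Step 2: exchanging $k$ jumps for a larger one.} Fix $j$, $I\in\mathcal I_j$ and $h\leqslant\bar h$. Put $k\coloneqq\lceil(n_{j+1}+1)/a_j\rceil$, so that $8\leqslant n_j^2/2\leqslant k\leqslant n_{j+1}$. Take points $(s_i,x_i)\in I\times F_j$, $1\leqslant i\leqslant k$, and a size $x'\in F_{j+1}$. Since $ka_j\leqslant\sum_ix_i\leqslant ka_j+1$,
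\[
0\leqslant\sum_ix_i-x'\leqslant a_j+2\leqslant x_1+x_2.
\]
Define $\vartheta\in[0,1]$ by $\sum_ix_i-x'=\vartheta(x_1+x_2)$. Put $p_i\coloneqq(1-\vartheta)x_i/x'$ for $i=1,2$, and $p_i\coloneqq x_i/x'$ for $i\geqslant3$. These numbers sum to $1$, and $p_1+p_2\leqslant1-\vartheta$ because $x_1+x_2\leqslant x'$. We can therefore choose a random index $\iota$ with law $(p_i)$ and a $\{0,1\}$-valued variable $\varepsilon$ with mean $\vartheta$, such that $\varepsilon=0$ whenever $\iota\leqslant2$. Let
\[
\mathbf f\coloneqq x'g_{s_\iota}+\varepsilon(x_1g_{s_1}+x_2g_{s_2}).
\]
Its mean is $\sum_ix_ig_{s_i}$. By \eqref{g}, its variance is at most $C(x')^2|I|+Cn_j^2\leqslant Cn_j^2$. So \eqref{jensen} gives
\[
\Phi\Big(h-\sum_{i=1}^kx_ig_{s_i}\Big)\leqslant e^{Cn_j^2}\Big[\sum_{i=1}^k\Phi(h-x'g_{s_i})+\sum_{i=3}^k\Phi(h-x_1g_{s_1}-x_2g_{s_2}-x'g_{s_i})\Big].
\]
Integrate this with respect to $\varpi_{j,I}^{\otimes k}$ and, in $x'$, with respect to the normalized restriction of $\nu$ to $F_{j+1}$. The law of $(s_i,x')$ is an average of measures $\varpi_{j+1,I'}$ with $I'\subset I$. For $i\geqslant3$, the three pairs $(s_i,x')$, $(s_1,x_1)$, $(s_2,x_2)$ are independent. Subtracting a non-negative function preserves the constraint $h\leqslant\bar h$, so \eqref{mj} can be applied to one pair at a time. We obtain
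\begin{equation}\label{carry}
\int\frac{\Phi(h-\sum_ix_ig_{s_i})}{\Phi(h)}\,d\varpi_{j,I}^{\otimes k}\leqslant2k\,e^{Cn_j^2}\,m_{j+1}m_j^2.
\end{equation}

\emph{Step 3: counting jumps.} Let $\mathsf N\coloneqq N_0(I\times F_j)$ and $\mathsf n\coloneqq|I|\,\nu(F_j)\geqslant\frac T2e^{-3c_1n_j}$. We use the multivariate Mecke equation \cite[Theorem 4.4]{LP17}. It states that the expected sum of a non-negative function over ordered $l$-tuples of distinct atoms equals the integral, against the $l$-fold product of the intensity, of its expectation with these $l$ atoms added to the configuration. Here it reads
\[
\E_h[\mathsf N(\mathsf N-1)\cdots(\mathsf N-l+1)]=\mathsf n^l\int\frac{\Phi(h-\sum_{i\leqslant l}x_ig_{s_i})}{\Phi(h)}\,d\varpi_{j,I}^{\otimes l}.
\]
For $l=k$, the left side is at least $\E_h[((\mathsf N-k)^+)^k]\geqslant((\E_h[\mathsf N]-k)^+)^k$. For $l=1$, the identity shows that $\E_h[\mathsf N]/\mathsf n$ is the integral in \eqref{mj}. Combine these facts with \eqref{carry} and with $k/\mathsf n\leqslant Ce^{4c_1n_j}$, and take the supremum over $h$ and $I$. This gives
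\begin{equation}\label{rec}
m_j\leqslant Ce^{4c_1n_j}+\big(2k\,e^{Cn_j^2}\,m_{j+1}m_j^2\big)^{1/k}.
\end{equation}

\emph{Step 4: iteration.} If the first term on the right of \eqref{rec} is at least $m_j/2$, then $\lambda_j\leqslant c_2$ for a fixed constant $c_2\geqslant1$. Otherwise the second term is at least $m_j/2$, and
\[
(k-2)\log m_j\leqslant2k+Cn_j^2+\log m_{j+1}.
\]
Divide by $ka_j$, and use $a_{j+1}\leqslant ka_j$ and $k\geqslant n_j^2/2$. We get $(1-2/k)\lambda_j\leqslant\lambda_{j+1}+C/n_j$. In both cases,
\[
\lambda_j\vee c_2\leqslant(1+C/n_j)(\lambda_{j+1}\vee c_2).
\]
Iterating and using \eqref{lambda}, we find $\lambda_1\leqslant c_2\prod_{j\geqslant1}(1+C/n_j)$. The product is finite because $n_{j+1}\geqslant n_j^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LR}]
For $h\in\cH$ put $\sigma_h(s)\coloneqq\E_h\ip{g_s}{h-S}$. By \eqref{ratio} and Jensen's inequality, for $x\in F_1$,
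\[
\frac{\Phi(h-xg_s)}{\Phi(h)}\geqslant e^{x\sigma_h(s)-x^2|g_s|^2/2}\geqslant C^{-1}\big(\sigma_h(s)^+\big)^2.
\]
Apply Lemma \ref{lem:key} with $\bar h=h$, and sum over $I\in\mathcal I_1$. This gives a constant $k_0$ such that $|\sigma_h^+|\leqslant k_0$ for every $h\in\cH$. For $v\geqslant0$ it follows that
\[
\frac{d}{dr}\log\Phi(h-r\cK v)=\ip{v}{\sigma_{h-r\cK v}}\leqslant k_0|v|.
\]
Hence
\begin{equation}\label{PhiLR}
\Phi(h-\cK v)\leqslant e^{k_0|v|}\Phi(h),\qquad h\in\cH.
\end{equation}

We now pass from $\cH$ to actual observation paths. Put $S_v\coloneqq S+\cK v$. The law of $W_2+\int_0^\cdot S_v\,dt$ has the density
\[
\mathcal L_v(w)\coloneqq\E\Big[\exp\Big(\int_0^TS_v\,dw-\frac12|S_v|^2\Big)\Big]
\]
with respect to Wiener measure, where the expectation acts on $S$ only. Take an orthonormal basis $(e_i)$ of $\cH$, and put $h^n(w)\coloneqq\sum_{i\leqslant n}\big(\int e_i\,dw\big)e_i$. Then
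\[
e^{|h^n|^2/2}\,\Phi(h^n-\cK v)=\E\big[\exp\big(\ip{h^n}{S_v}-\tfrac12|S_v|^2\big)\big].
\]
Under the product of Wiener measure and the law of $S$, the integrand on the right converges almost surely to the integrand defining $\mathcal L_v$. Its total integral is $\E[\exp(-\frac12\sum_{i>n}\ip{e_i}{S_v}^2)]$, which tends to $1$. By Scheff\'e's lemma, the left side converges to $\mathcal L_v$ in $L^1$. So \eqref{PhiLR} gives $\mathcal L_v\leqslant e^{k_0|v|}\mathcal L_0$ almost everywhere.

Finally, let $\xi$ correspond to $u\in\cU$, and put $S'\coloneqq\kappa\xi-S$. Under the control $u+v$ we have $\eta=W_2+\int_0^\cdot S_v\,dt+\int_0^\cdot S'\,dt$. The pair $(S',O_2)$ does not depend on $v$, and it is independent of $(S,W_2)$. Conditioning on this pair proves \eqref{LR}.
\end{proof}

\subsection{Approximate exponentials}

Recall $\psi_i$ and $\ell=(\ell_1,\ell_2)$ from \eqref{psi}. Both $\psi_i$ are bounded and non-negative, and $c_3\coloneqq\min_{[0,\tau]}\psi_2>0$. The variable $\ell_1$ need not have any exponential moment. The second coordinate is used to detect very large jumps and to waive the penalty when they occur.

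\begin{lemma}\label{lem:exp}
Suppose that \eqref{Econd} holds and \eqref{T} fails. For every $\beta>0$ there are bounded Borel functions $\pi_n:\R^2\to[0,\infty)$, a number $\alpha'>0$, and sequences $r_n\to\infty$ and $\epsilon_n\to0$ for which \eqref{approx} holds.
\end{lemma}

\begin{proof}
Under the second alternative in \eqref{Econd}, $\E[e^{\beta\ell_1}]$ is finite. We may then take $r_n=n$ and $\pi_n(z)=e^{\beta z_1}\one_{\{z_1\leqslant n\}}/\E[e^{\beta\ell_1}]$.

Assume the first alternative, and put $c\coloneqq1+\beta\max\psi_1$. If we had $\int_{(1,r^2]}e^{cx}\nu(dx)>\sqrt r$ for all large $r$, H\"older's inequality would give
\[
\int_{(1,r^2]}e^{5cx}\nu(dx)\geqslant\nu((1,\infty))^{-4}r^{5/2}\geqslant r^2
\]
for all large $r$, which is \eqref{T}. So there is an increasing sequence $r_n\to\infty$, with $r_1>1$, such that
\begin{equation}\label{gap}
\int_{(1,r_n^2]}e^{cx}\nu(dx)\leqslant\sqrt{r_n}.
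\end{equation}

Let $\ell_i^n$ be $\ell_i$ minus the sum of $x\psi_i(s)$ over the atoms of $N_0$ in $[0,\tau]\times(r_n^2,\infty)$. Let $\Omega_n$ be the event that there is no such atom. Then $\ell^n$ is independent of $\Omega_n$, and $\PP(\Omega_n)\to1$. The numbers $Z_n\coloneqq\E[e^{\beta\ell_1^n}]$ are finite, positive and non-decreasing.

Under $\PP_n\coloneqq Z_n^{-1}e^{\beta\ell_1^n}\cdot\PP$, the remaining atoms form a Poisson measure with intensity $e^{\beta\psi_1(s)x}ds\,\nu(dx)$. The parts of $\ell_i^n$ that come from $x\leqslant1$, from $s>\tau$, and from the compensator of the jumps larger than $1$ are bounded in $L^1(\PP_n)$, uniformly in $n$. By \eqref{gap}, the rest has mean at most $C\int_{(1,r_n^2]}xe^{(c-1)x}\nu(dx)\leqslant C\sqrt{r_n}$. Markov's inequality gives $\PP_n(\ell_1^n\vee\ell_2^n\leqslant r_n/2)\to1$. Define
\[
\pi_n(z)\coloneqq Z_n^{-1}e^{\beta z_1}\one_{\{z_1\vee z_2\leqslant r_n\}}.
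\]
Then
\[
\E[\pi_n(z+\ell);\Omega_n]=e^{\beta z_1}\,\PP(\Omega_n)\,\PP_n\big(z_i+\ell_i^n\leqslant r_n,\ i=1,2\big).
\]
This is at most $e^{\beta z_1}$, and it gives the lower bound in \eqref{approx}.

It remains to estimate the contribution of $\Omega_n^c$. Let $\ell^-$ be $\ell_2$ minus the sum of $x\psi_2(s)$ over all atoms with $x>1$. For $\alpha'\coloneqq\alpha/\max\psi_2$ we have $\E[e^{-\alpha'\ell^-}]<\infty$. On $\Omega_n^c$ we have $\ell_2\geqslant\ell^-+c_3r_n^2$. Therefore
\[
\E[\pi_n(z+\ell);\Omega_n^c]\leqslant Z_1^{-1}e^{\beta r_n}\,\PP\big(z_2+\ell^-+c_3r_n^2\leqslant r_n\big)\leqslant Ce^{(\beta+\alpha')r_n-\alpha'c_3r_n^2}\,e^{-\alpha'z_2}.
\]
The coefficient of $e^{-\alpha'z_2}$ tends to zero, which proves the upper bound in \eqref{approx}.
\end{proof}

\end{document}
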